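\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Scale-Free $1/T$ Rate for Randomized Mirror Descent\\ in Large Scale Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of learning a combination of $d$ kernels from $n$ examples when the kernels are too many to list. The randomized mirror descent method of Afkanpour, Gy\"orgy, Szepesv\'ari and Bowling draws one kernel per iteration and has error $O(C_\nabla/\sqrt T)$ after $T$ iterations, where $C_\nabla$ bounds the $\ell^1$-norm of the gradient. This constant can be of order $\sqrt d$. We give a method that also draws at most one kernel per iteration and has error $\tO(Rn/T)$, where $R\le 2C_\nabla$ is twice the penalty of the optimal predictor. The bound holds with high probability for every convex loss, with no smoothness or strong convexity assumption and no bound on the size of the kernels. A lower bound shows that, up to logarithms, no method with the same access to the kernels finds better predictions. For polynomial kernels, nonnegative losses and the group $4/3$-norm penalty, the cost of reaching \emph{relative} error $\epsilon$ is linear in the degree and nearly linear in $1/\epsilon$, for all prior weights. For every other fixed $p\in(1,2)$ the cost remains polynomial in the degree and nearly linear in $1/\epsilon$.
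\end{abstract}

\section{Introduction}

We are concerned with multiple kernel learning (MKL) under a group $p$-norm penalty \citep{kloft} when the number $d$ of kernels is exponentially large. \citet{agsb} minimize the MKL objective $J$ over the kernel weights by mirror descent, sampling one coordinate of the gradient from a history-dependent distribution. Their Theorem~3.1 and its corollary bound the error after $T$ iterations by $O(C_\nabla/\sqrt T)$, where $C_\nabla=\sup_\theta\|\nabla J(\theta)\|_1$. For polynomial kernels and $p=4/3$, an iteration takes time logarithmic in $d$. The total cost is logarithmic as well if the prior weights on the kernels keep $C_\nabla$ small. Without this condition the method can need $d/4$ iterations to reach a constant accuracy (Proposition~\ref{prop:sparse}).

In this paper we improve both the rate and the constant. We run mirror descent on the $n$ dual variables, in a metric built from the sampled kernels. The sampling distribution depends on the current iterate and also on the directions that earlier samples have covered poorly. \emph{The error is then $\tO(Rn/T)$}, where $R/2$ is the penalty at the optimum (Theorem~\ref{thm:main}). We have $R\le2C_\nabla$, and $R\le2\min J$ when the losses are nonnegative. Thus $\tO(n/\epsilon)$ iterations give relative error $\epsilon$, even for the hinge loss and for arbitrarily weak regularization. The order $Rn/T$ is optimal for the information that the method uses (Theorem~\ref{thm:lower}). Our sampler differs from that of \citet{agsb}, and we implement it for polynomial kernels for every $p\in(1,2)$.

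Later analyses of stochastic gradient methods have weakened the tail assumptions and sharpened the confidence term in bounds like that of \citet{agsb}; see \citet{nazin}, \citet{das}, \citet{liu} and \citet{zhang}. They retain the size of the gradient estimates and a rate no faster than $T^{-1/2}$, as they must for a general convex objective \citep{ny}. Our gain comes from the structure of $J$.

Two other lines of work treat $\ell^p$ penalties on very many scalar features. When $p/(p-1)$ is an even integer and a tensor kernel is available in closed form, \citet{salzo} compute exact dual gradients. They obtain linear convergence for the squared and logistic losses, at a data-dependent speed. In that case their dependence on $\epsilon$ is better than ours. For other $p$ their method lists all features. \citet{celentano} approximate minimum-norm interpolation by random features for $p>1$, under sub-Gaussian and small-ball assumptions, and their bound requires at least $n^{p/(2p-2)}$ features. Our theorem makes no such assumptions, and its number of samples is nearly linear in $n$ for all $p$. We know of no earlier bound with these properties.

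The method draws on several known ideas. Its update is a composite mirror step \citep{duchi} in a growing quadratic metric, as in the online Newton step \citep{hazan}. The primal solution is recovered by averaging, as in \citet{bach}. The coverage term in the sampler is an online leverage score \citep{cmp}. We control it with a changing normalization, an idea of \citet{goranci}. The sources of the ideas used for polynomial kernels are given in Section~\ref{sec:poly}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the algorithm and the upper and lower bounds, and Section~\ref{sec:poly} treats polynomial kernels. The longer proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

We write $\ip{M,A}=\tr(MA)$ for symmetric matrices and $\|v\|_A^2=v^\top Av$ for $A\succeq0$. Costs count operations on real numbers, including powers and random draws. The notation $\tO$ hides logarithmic factors.

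Let $\I$ be a set of $d$ indices. Each $i\in\I$ has a Hilbert space valued feature map $\phi_i$, its kernel $\kappa_i$, and a prior weight $\rho_i>0$. For inputs $x_1,\dots,x_n$, let $z(w)\in\R^n$ list the values of the predictor $f_w=\sum_i\ip{w_i,\phi_i(\cdot)}$. Let $L:\R^n\to\R$ be convex; the usual case is $L(z)=\frac1n\sum_t\ell_t(z_t)$. Put
\[
J(w,\theta)=L(z(w))+\frac12\sum_{i\in\I}\frac{\rho_i^2\|w_i\|^2}{\theta_i},\qquad
J(\theta)=\min_wJ(w,\theta),\qquad J^*=\min_{\theta\in\Theta}J(\theta).
\]
Here $\Theta\subset[0,\infty)^\I$ is compact and convex, $\theta_i=0$ forces $w_i=0$, and $0/0=0$. The main example is $\Theta=\Delta_\nu=\{\theta\ge0:\|\theta\|_\nu\le1\}$ with $\nu=p/(2-p)$. Minimizing over $\theta$ then gives the penalty $\frac12(\sum_i\rho_i^p\|w_i\|^p)^{2/p}$ \citep[Section~2]{agsb}.

Let $A_i=\rho_i^{-2}(\kappa_i(x_t,x_{t'}))_{t,t'}$ and $K_\theta=\sum_i\theta_iA_i$. The least value of $J(w,\theta)$ subject to $z(w)=z$ is
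\[
P(z,\theta)=L(z)+\sup_{\beta\in\R^n}\big\{\beta^\top z-\tfrac12\|\beta\|_{K_\theta}^2\big\}.
\]
Define the concave function $h(\alpha)=\inf_z\{L(z)+\alpha^\top z\}$. A vector $z$ is a supergradient, $z\in\partial h(\alpha)$, exactly when it attains this infimum. Fenchel duality gives
\begin{equation}\label{eq:dual}
J(\theta)=\min_zP(z,\theta)=\max_\alpha\big\{h(\alpha)-\tfrac12\|\alpha\|_{K_\theta}^2\big\}.
\end{equation}

We start from a point $\theta^{(0)}\in\Theta$ and a number $\chi\ge1$ such that $K_0=K_{\theta^{(0)}}$ satisfies
\begin{equation}\label{eq:start}
K_\theta\preceq\chi K_0\qquad\text{for all }\theta\in\Theta.
\end{equation}
For $\Delta_\nu$, the point $(1/d,\dots,1/d)$ has $\chi=d$. We assume $K_0\succ0$. Otherwise we restrict $L$ to the range of $K_0$, which contains all attainable predictions, and replace $n$ by its dimension.

By the minimax theorem, the function in braces in \eqref{eq:dual} has a saddle point $(\theta^*,\alpha^*)$. The maximum over $\alpha$ is attained because $h\le L(0)$ and $K_0\succ0$. Set
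\[
K_*=K_{\theta^*},\qquad z^*=K_*\alpha^*,\qquad
R=\|\alpha^*\|_{K_*}^2=\max_{\theta\in\Theta}\|\alpha^*\|^2_{K_\theta}.
\]
Then $z^*\in\partial h(\alpha^*)$ and $J^*=L(z^*)+R/2$. So $R/2$ is the penalty at the optimum, and $R\le2J^*$ if $L\ge0$. If $J$ is differentiable and $\Theta=\Delta_\nu$, then $R=-2\,\nabla J(\theta^*)^\top\theta^*\le2C_\nabla$. Finally, $h(\alpha)\le L(z^*)+\alpha^\top K_*\alpha^*$ and Young's inequality give
\begin{equation}\label{eq:h}
h(\alpha)\le J^*+\frac{1-\omega}{2\omega}R+\frac\omega2\|\alpha\|_{K_*}^2\qquad(\alpha\in\R^n,\ 0<\omega\le1).
\end{equation}

\section{The dual approach}
\label{sec:main}

\subsection{A randomized mirror descent algorithm with a learned metric}

We first describe how the algorithm accesses the kernels. For $M\succ0$, let
\[
N(M)=\max_{\theta\in\Theta}\ip{M,K_\theta},
\]
and fix a maximizer $\theta(M)$. Given $M$, a \emph{$\Gamma$-sampler} returns a number $u(M)\in[N(M),\Gamma N(M)]$ and, using fresh randomness, an element $I\in\I\cup\{\bot\}$ such that
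\begin{equation}\label{eq:sampler}
\mathbb P(I=i)=\frac{\theta_i(M)\ip{M,A_i}}{u(M)},\qquad i\in\I.
\end{equation}
The symbol $\bot$ takes the remaining probability, which is zero if $\Gamma=1$. Put $B=A_I/\ip{M,A_I}$, or $B=0$ if $I=\bot$. Then
\begin{equation}\label{eq:unbiased}
\E B=K_{\theta(M)}/u(M),\qquad \ip{M,B}\le1.
\end{equation}

Algorithm~\ref{alg:main} calls the sampler at $M_k=\alpha_k\alpha_k^\top+\Lambda W_k$. By \eqref{eq:unbiased}, the first summand bounds the new sample in the direction of the iterate. The second keeps it small compared with the sum of the earlier samples. Step~\ref{step:prox} is the dual of a single-kernel problem with kernel matrix $S_k/(4c_k)$ and a fixed offset added to the predictions. For the squared loss it is a linear system. The rest of an iteration, apart from sampling, costs $O(n^3)$. The algorithm does not need to know $R$ or any bound on the gradient.

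\begin{algorithm}[t]
\caption{Randomized dual mirror descent}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^{(0)}$ and $\chi$ satisfying \eqref{eq:start}, a sampler, $T$, $\Lambda$. Below, $E_k=[\,\Id,\,-\alpha_k\,]\in\R^{n\times(n+1)}$.
\STATE Let $\alpha_0=\alpha_1$ maximize \eqref{eq:dual} at $\theta^{(0)}$, and let $z_0=K_0\alpha_0$. If $\alpha_0=0$, return $(z_0,\theta^{(0)})$.
\STATE $c_0=1/(\chi\|\alpha_0\|_{K_0}^2)$, \ $S_0=B_0=c_0K_0$, \ $H_0=e_{n+1}e_{n+1}^\top+E_0^\top B_0E_0$.
\FOR{$k=1,\dots,T$}
\STATE $W_k=E_kH_{k-1}^{-1}E_k^\top$, \ $M_k=\alpha_k\alpha_k^\top+\Lambda W_k$.
\STATE Call the sampler at $M_k$. Let $c_k=1/u(M_k)$, and let $B_k$ be the matrix $B$ of \eqref{eq:unbiased}.
\STATE $S_k=S_{k-1}+B_k$, \ $H_k=H_{k-1}+E_k^\top B_kE_k$.
\STATE $\alpha_{k+1}=\argmax_\alpha\{c_kh(\alpha)-\alpha^\top B_k\alpha_k-\frac18\|\alpha-\alpha_k\|_{S_k}^2\}$.\label{step:prox}
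\STATE $z_k=\big(B_k\alpha_k+\frac14S_k(\alpha_{k+1}-\alpha_k)\big)/c_k$. Represent $\theta^{(k)}=\theta(M_k)$ by storing $M_k$.
\ENDFOR
\STATE With $\tau=\sum_{k=0}^Tc_k$, \textbf{return} $\bar z=\frac1\tau\sum_{k=0}^Tc_kz_k$ and $\bar\theta=\frac1\tau\sum_{k=0}^Tc_k\theta^{(k)}$.
\end{algorithmic}
\end{algorithm}

The next theorem is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $L:\R^n\to\R$ be convex, assume \eqref{eq:start}, and let $0<\eta<1$. Set
\[
\Lambda=\max\Big\{16,\ 3\log\frac{3(n+1)(T+1)}\eta\Big\},\qquad Q=4\Lambda(n+1)\log(12\chi^3T).
\]
If Algorithm~\ref{alg:main} uses a $\Gamma$-sampler and $T\ge8\Gamma Q$, then $\bar\theta\in\Theta$ and, with probability at least $1-\eta$,
\[
J(\bar\theta)-J^*\ \le\ P(\bar z,\bar\theta)-J^*\ \le\ \frac{4\Gamma Q\,R}{T}.
\]
\end{theorem}

A small correction of the output gives the same rate in expectation.

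\begin{corollary}
In Theorem~\ref{thm:main}, take $t=1/(\chi T)$ and $\eta=t^2$, and let $\theta'=(1-t)\bar\theta+t\theta^{(0)}$. Then $\E J(\theta')-J^*\le(4\Gamma Q+1)R/T$.
\end{corollary}
\begin{proof}
If $K_\theta\succeq K_*/b$, then $J(\theta)\le P(z^*,\theta)\le J^*+bR/2$. Hence $J(\theta^{(0)})-J^*\le\chi R/2$, and always $J(\theta')-J^*\le\chi R/(2t)$. On the event of the theorem, convexity gives $J(\theta')-J^*\le4\Gamma QR/T+R/(2T)$. The complement contributes at most $\eta\chi R/(2t)=R/(2T)$.
\end{proof}

\subsection{Application to the group $p$-norm penalty}

From now on, except in the proof of Theorem~\ref{thm:main}, let $1<p<2$ and $\Theta=\Delta_\nu$. The exponent conjugate to $\nu$ is $s=p/(2p-2)$, so $p=4/3$ corresponds to $s=2$.

\paragraph{The sampling distribution.}
By H\"older's inequality,
\[
N(M)^s=\sum_{i}\ip{M,A_i}^s,\qquad\theta_i(M)=\big(\ip{M,A_i}/N(M)\big)^{s-1}.
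\]
Thus \eqref{eq:sampler} selects $i$ with probability proportional to $\ip{M,A_i}^s$. For comparison, \citet{agsb} use probabilities proportional to $\ip{\alpha\alpha^\top,A_i}$.

\paragraph{Choosing the starting point.}
The number of kernels enters Theorem~\ref{thm:main} only through $\log\chi$. The classical determinant-increasing iteration \citep[cf.][]{khachiyan} removes even this dependence.

\begin{lemma}\label{lem:start}
With $O(n\log(2d))$ evaluations of $N(M)$ and $K_{\theta(M)}$, one can find $\theta\in\Delta_\nu$ such that $N(K_\theta^{-1})\le2n$. This point satisfies \eqref{eq:start} with $\chi=2n$.
\end{lemma}
\begin{proof}
Start from $(1/d,\dots,1/d)$. While $N(K_\theta^{-1})>2n$, replace $\theta$ by $(2n\theta+\theta(K_\theta^{-1}))/(2n+1)$. Since $\det(\Id+X)\ge1+\tr X$ for $X\succeq0$, each step multiplies $\det K_\theta$ by at least $2(1+\frac1{2n})^{-n}\ge2/\sqrt e>1$. The total growth is at most $d^n$. At termination, $K_{\theta'}\preceq\ip{K_\theta^{-1},K_{\theta'}}K_\theta\preceq2nK_\theta$ for every $\theta'\in\Delta_\nu$.
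\end{proof}

\paragraph{The form of the output.}
The vector $\bar z$ is explicit. It lists the values at $x_1,\dots,x_n$ of a predictor whose penalized risk is at most $P(\bar z,\bar\theta)$. Values at test inputs are obtained by including those inputs with zero loss. The vector $\bar\theta$ is in general dense, and it is specified by $\theta^{(0)}$, the numbers $c_k$ and the matrices $M_k$. Dense weights cannot be avoided.

\begin{proposition}\label{prop:sparse}
For $p=4/3$ and every $d$, there is a problem with the squared loss and $J^*=R=1/4$ in which $J(\theta)\ge1/3$ for every $\theta\in\Delta_2$ with at most $d/4$ nonzero coordinates.
\end{proposition}
\begin{proof}
Take $n=1$, $L(z)=(z-1)^2/2$, $\kappa_i\equiv1$ and $\rho_i^2=\sqrt d$. Then $J(\theta)=1/(2+2K_\theta)$ with $K_\theta=\|\theta\|_1/\sqrt d$. The maximum of $K_\theta$ is $1$, where $\alpha^*=1/2$. On the sparse vectors, $K_\theta\le1/2$ by Cauchy--Schwarz.
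\end{proof}

The projected gradient algorithm of \citet{agsb} starts at zero and activates at most one coordinate per iteration. On this problem, which also occurs in the polynomial family below, it therefore needs more than $d/4$ iterations to reach an error below $1/12$. With Lemma~\ref{lem:start}, Algorithm~\ref{alg:main} needs a number independent of $d$.

\subsection{A matching lower bound}

Algorithm~\ref{alg:main} computes $\bar z$ from $L$, $K_0$, $\chi$, the numbers $u(M_k)$ and the sampled matrices. The next theorem, proved in Appendix~\ref{app:lower}, shows that it uses this information optimally up to logarithms.

\begin{theorem}\label{thm:lower}
For each $p\in(1,2)$ there is $c>0$ with the following property. Let $n$ be even and $T\ge n$. Consider any randomized method that is given $L$, $d$ and $\sum_iA_i$, makes $T$ adaptive calls to a $2$-sampler, observes $u(M)$ and $A_I$ (or $\bot$) in each call, and returns $z\in\R^n$. Then there are a problem with $d=O_p(T)$ and $R>0$, and a $2$-sampler for it, such that with probability at least $1/7$,
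\[
\min_{\theta\in\Delta_\nu}P(z,\theta)-J^*\ge c\,\frac{Rn}T.
\]
\end{theorem}

\section{Example: Polynomial kernels}
\label{sec:poly}

Let $\kappa_1,\dots,\kappa_r$ be base kernels with Gram matrices $G_1,\dots,G_r$. As in \citet{agsb}, let $\I$ consist of the words $i=(i_1,\dots,i_k)$ over $[r]=\{1,\dots,r\}$ of length $0\le k\le D$, with a prior weight $\rho_k$ that depends on the length. Thus $\log d=O(D\log(2r))$ and
\[
A_i=\rho_k^{-2}G_i,\qquad G_i=G_{i_1}\odot\dots\odot G_{i_k}.
\]
Here $\odot$ is the entrywise product, which preserves positive semidefiniteness, and the empty product is the all-ones matrix. In this section $\tO$ hides constants depending on $p$ and powers of $\log(nrD/(\epsilon\eta))$.

\begin{theorem}\label{thm:poly}
Fix $p\in(1,2)$ and let $0<\epsilon,\eta\le1/2$. For any convex loss, base kernels and prior weights, Algorithm~\ref{alg:main} can be implemented so that, with probability at least $1-\eta$, it achieves $P(\bar z,\bar\theta)\le J^*+\epsilon R$ at the following cost.
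\begin{enumerate}
\item[(a)] If $s$ is an integer: $\tO(n/\epsilon)$ single-kernel problems and $\tO(rDn^{2s+1}/\epsilon)$ further operations.
\item[(b)] For every $s$: $\tO(nD/\epsilon)$ single-kernel problems and $\tO(rD^4n^{s+5}/\epsilon)$ further operations.
\end{enumerate}
In particular, $J(\bar\theta)\le(1+2\epsilon)J^*$ if $L\ge0$.
\end{theorem}

For the squared loss and $p=4/3$, the setting of the experiments of \citet{agsb}, the total cost is $\tO(rDn^5/\epsilon)$. For the same additive error $\epsilon R$, their bound is $O((rDn^2+n^3)(C_\nabla/R)^2/\epsilon^2)$. The factor $(C_\nabla/R)^2$ is of order $d$ in Proposition~\ref{prop:sparse}.

To construct the sampler, put $F_k(M)=\sum_{i\in[r]^k}\ip{M,G_i}^s$, so that $F_k(M)=\sum_{b=1}^rF_{k-1}(M\odot G_b)$. Suppose that we can evaluate functions $\hat F_0=F_0,\hat F_1,\dots,\hat F_D$ with
\begin{equation}\label{eq:guide}
\sum_{b=1}^r\hat F_{k-1}(M\odot G_b)\le\hat F_k(M)\le\Big(1+\frac1D\Big)\sum_{b=1}^r\hat F_{k-1}(M\odot G_b)\qquad\text{for all }M\succeq0.
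\end{equation}
Algorithm~\ref{alg:sample} draws a word letter by letter, following \citet{agsb}. Its stopping rule is the known Bernoulli factory for a fractional power \citep[see][]{mendo}. It produces exactly the law \eqref{eq:sampler}, although $N(M)$ is known only within a constant factor. Consequently the precision in \eqref{eq:guide} need not depend on $\epsilon$.

\begin{algorithm}[t]
\caption{Sampler for polynomial kernels}
\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $M$. Compute $U=\sum_{k=0}^D\rho_k^{-2s}\hat F_k(M)$ and report $u(M)=U^{1/s}$.
\FOR{attempt $j=1,2,\dots$}
\STATE Draw $k$ with probability $\rho_k^{-2s}\hat F_k(M)/U$, and set $M'=M$.
\STATE For $l=k,\dots,1$: choose $i_l=b$ with probability $\hat F_{l-1}(M'\odot G_b)/\hat F_l(M')$, and replace $M'$ by $M'\odot G_{i_l}$. With the remaining probability, the attempt fails and ends.
\STATE If the attempt did not fail, \textbf{return} $(i_1,\dots,i_k)$.
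\STATE With probability $1/(sj)$, \textbf{return} $\bot$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the sampler}

Induction on \eqref{eq:guide} gives $F_k\le\hat F_k\le eF_k$ for $k\le D$. Hence $a=N(M)^s/U$ lies in $[1/e,1]$. The probabilities within an attempt telescope, so it produces the word $i$ with probability $\ip{M,A_i}^s/U$ and succeeds with probability $a$. By the binomial series,
\[
\mathbb P(I=\bot)=\sum_{j\ge1}(1-a)^j\frac1{sj}\prod_{l=1}^{j-1}\Big(1-\frac1{sl}\Big)=1-a^{1/s}.
\]
It follows that
\[
\mathbb P(I=i)=a^{1/s}\,\frac{\ip{M,A_i}^s}{N(M)^s}=\frac{\theta_i(M)\ip{M,A_i}}{u(M)}.
\]
So Algorithm~\ref{alg:sample} is an $e$-sampler. An attempt uses $O(rD)$ evaluations of the functions $\hat F_k$. By the Chernoff bound, $T$ calls use $O(T+\log(1/\eta))$ attempts with probability at least $1-\eta/3$.

\subsection{Computing the normalizers}

For integer $s$ we compute $F_k$ exactly, by the tensor identity behind the kernels of \citet{salzo}. For other $s$ we extend a list of words by one letter and then shorten the list by sampling. \citet{bcfm} use this alternation to estimate total variation distances. The shortening step is a form of Lewis weight sampling \citep{cp}, and we prove the version we need in Appendix~\ref{app:sparsify}.

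\begin{lemma}\label{lem:sparsify}
Given $n\times n$ matrices $C_1,\dots,C_m\succeq0$, one can compute $m'=\tO(D^2n^{s+2})$ matrices $C'_l\succeq0$ in $\tO(mn^3\log(2m)+m'n^2\log(2m))$ operations such that, with probability at least $1-\eta/(3D)$,
\[
\sum_i\ip{M,C_i}^s\le\sum_l\ip{M,C_l'}^s\le\Big(1+\frac1D\Big)\sum_i\ip{M,C_i}^s\qquad\text{for all }M\succeq0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We apply Theorem~\ref{thm:main} with failure probability $\eta/3$ and $T\ge4eQ/\epsilon$.

(a) With $\Sigma=\sum_bG_b^{\otimes s}$ we have $F_k(M)=\ip{M^{\otimes s},\Sigma^{\odot k}}$. We precompute the powers $\Sigma^{\odot k}$ and take $\hat F_k=F_k$. A call to the sampler then costs $O(rDn^{2s})$. Contracting $\sum_k\rho_k^{-2s}\Sigma^{\odot k}$ with $s$ copies of $M$ gives $N(M)^s$. Contracting it with $s-1$ copies gives $N(M)^{s-1}K_{\theta(M)}$. So Lemma~\ref{lem:start} supplies $\chi=2n$ at cost $\tO(Dn^{2s+1})$, and $T=\tO(n/\epsilon)$ suffices.

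(b) Let the list $\mathcal C_0$ contain only the all-ones matrix. Obtain $\mathcal C_k$ by applying Lemma~\ref{lem:sparsify} to the list $(C\odot G_b:C\in\mathcal C_{k-1},\,b\in[r])$, and put $\hat F_k(M)=\sum_{C\in\mathcal C_k}\ip{M,C}^s$. Since $\ip{M,C\odot G_b}=\ip{M\odot G_b,C}$, condition \eqref{eq:guide} holds for all $k$ with probability at least $1-\eta/3$. We condition on this event. The lists cost $\tO(rD^3n^{s+5})$ in total, and an attempt costs $O(rDm'n^2)=\tO(rD^3n^{s+4})$. We use the uniform starting point, for which $K_0=\frac1d\sum_k\rho_k^{-2}(\sum_bG_b)^{\odot k}$ and $\chi=d$. Then $T=\tO(nD/\epsilon)$ suffices.
\end{proof}

In case (a), the learned kernel can also be evaluated exactly at new inputs, because
\[
\sum_{i\in[r]^k}\ip{M,G_i}^{s-1}\kappa_i(x,x')=\Big\langle M^{\otimes(s-1)},\Big(\sum_b\kappa_b(x,x')\,G_b^{\otimes(s-1)}\Big)^{\odot k}\Big\rangle .
\]
One more single-kernel problem then gives a predictor on the whole input space whose penalized risk is at most $J(\bar\theta)$.

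\section{Conclusion}

We showed that MKL can be solved at the rate $\tO(Rn/T)$ by sampling one kernel per iteration, and that this rate is optimal for the sampler we use. The size of the gradient, which can make the earlier $T^{-1/2}$ bound exponentially large in the degree, no longer appears. The guarantee starts only after about $n$ iterations, up to logarithms. Our samplers for polynomial kernels also cost more in $n$ than that of \citet{agsb}, and we have not studied rounding errors or practical performance. Cheaper samplers, and samplers for other kernel families, would carry Theorem~\ref{thm:main} further.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\E_{k-1}$ for expectation given the first $k-1$ rounds. We begin with a one-sided matrix bound. Its proof normalizes by the current sum of conditional means, as in \citet{goranci}. We use the following consequence of Lieb's theorem \citep[Corollary~3.3]{tropp}: for a fixed symmetric $V$ and a bounded random symmetric $Y$, one has $\E\tr e^{V+Y}\le\tr\exp(V+\log\E e^Y)$.

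\begin{lemma}\label{lem:matrix}
Let $H_0\succ0$ be a fixed $m\times m$ matrix and let $X_k\succeq0$ be adapted. Put $\bar X_k=\E_{k-1}X_k$, $H_k=H_0+\sum_{j=1}^kX_j$ and $\bar H_k=H_0+\sum_{j=1}^k\bar X_j$. If $X_k\preceq H_{k-1}/\Lambda$ for all $k$, then
\[
\mathbb P(H_T\not\preceq3\bar H_T)\le m(T+1)e^{-\Lambda/3}.
\]
\end{lemma}
\begin{proof}
Set all increments to zero after the first $k$ with $H_k\not\preceq3\bar H_k$. This modification is predictable, and a violation then persists until time $T$. It suffices to treat the modified process, in which $X_k\preceq3\bar H_k/\Lambda$ always holds. Define
\[
Y_k=\frac\Lambda3\bar H_k^{-1/2}X_k\bar H_k^{-1/2},\qquad
Z_k=\frac\Lambda3\bar H_k^{-1/2}\sum_{j=1}^k(X_j-2\bar X_j)\,\bar H_k^{-1/2}.
\]
Then $Z_k=C^\top Z_{k-1}C+Y_k-2\E_{k-1}Y_k$, where $C=\bar H_{k-1}^{1/2}\bar H_k^{-1/2}$ is a predictable contraction. As $0\preceq Y_k\preceq\Id$, we have $e^{Y_k}\preceq\Id+2Y_k$, and so $\log\E_{k-1}e^{Y_k}\preceq2\E_{k-1}Y_k$. Therefore
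\[
\E_{k-1}\tr e^{Z_k}\le\tr e^{C^\top Z_{k-1}C}\le\tr e^{Z_{k-1}}+m.
\]
For the last step, let $Z_+$ be the positive part of $Z_{k-1}$. Then $C^\top Z_{k-1}C\preceq C^\top Z_+C$, and the latter has the same eigenvalues as $Z_+^{1/2}CC^\top Z_+^{1/2}\preceq Z_+$.

Thus $\E\tr e^{Z_T}\le m(T+1)$. Since $\sum_j(X_j-2\bar X_j)=H_T-2\bar H_T+H_0$, a violation makes the largest eigenvalue of $Z_T$ exceed $\Lambda/3$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha_0=0$, then $P(z_0,\theta^{(0)})=h(0)\le J^*$ and there is nothing to prove. Assume $\alpha_0\ne0$. Clearly $\bar\theta\in\Theta$. For $k\ge0$ put $\bar B_k=c_kK_{\theta^{(k)}}$. Then $\bar B_0=B_0$, and $\bar B_k=\E_{k-1}B_k$ for $k\ge1$ by \eqref{eq:unbiased}. For $k\ge1$ define
\[
X_k=E_k^\top B_kE_k,\qquad\lambda_k=\ip{W_k,B_k},\qquad\bar\lambda_k=\ip{W_k,\bar B_k},\qquad a_k=\ip{M_k,\bar B_k}=c_kN(M_k).
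\]
We have $1/\Gamma\le a_k\le1$. Let $\bar X_k$ and $\bar H_k$ be as in Lemma~\ref{lem:matrix}.

The upper left $n\times n$ block of $H_{k-1}$ is $S_{k-1}$. In the formula $v^\top W_kv=\sup_x\{2v^\top E_kx-x^\top H_{k-1}x\}$, restricting to $x_{n+1}=0$ shows that $W_k\succeq S_{k-1}^{-1}\succeq S_k^{-1}$. Recall also that $C\preceq\ip{S^{-1},C}S$ whenever $C\succeq0$ and $S\succ0$. Hence every $C\succeq0$ with $\ip{M_k,C}\le1$ satisfies, with $\mu=\ip{W_k,C}$,
\begin{equation}\label{eq:basic}
\|\alpha_k\|_C\le1,\qquad\mu\le1/\Lambda,\qquad C\preceq\mu S_k,\qquad E_k^\top CE_k\preceq\mu H_{k-1}.
\end{equation}
This applies to $C=B_k$. It also applies to the unknown matrix $C=c_kK_*$, since $\ip{M_k,c_kK_*}\le a_k$.

\medskip\noindent\emph{Step 1: one iteration.}
For $\beta\in\R^n$ and $k\ge0$, let
\[
g_k(\beta)=c_k\big(L(z_k)+\beta^\top z_k-J^*\big)-\tfrac12\|\beta\|_{\bar B_k}^2.
\]
Put $\gamma=P(\bar z,\bar\theta)-J^*\ge0$. By the convexity of $L$,
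\begin{equation}\label{eq:jensen}
\tau\gamma\le\sup_\beta\sum_{k=0}^Tg_k(\beta).
\end{equation}
By \eqref{eq:h} with $\omega=1$ and \eqref{eq:start}, we have $J(\theta^{(0)})\le h(\alpha_0)\le J^*+1/(2c_0)$. Since $J(\theta^{(0)})=L(z_0)+\frac12\|\alpha_0\|^2_{K_0}$,
\begin{equation}\label{eq:zero}
g_0(\beta)=c_0\big(J(\theta^{(0)})-J^*\big)-\tfrac12\|\beta-\alpha_0\|_{B_0}^2\le\tfrac12-\tfrac12\|\beta-\alpha_0\|_{B_0}^2.
\end{equation}
Now let $k\ge1$ and write
\[
\delta=\|\alpha_{k+1}-\alpha_k\|_{S_k},\qquad t_k(\beta)=\|\beta-\alpha_k\|_{S_k}^2-\|\beta-\alpha_{k+1}\|_{S_k}^2.
\]
The optimality condition in step~\ref{step:prox} of the algorithm is $z_k\in\partial h(\alpha_{k+1})$. So $L(z_k)=h(\alpha_{k+1})-\alpha_{k+1}^\top z_k$, and the definition of $z_k$ gives
\begin{equation}\label{eq:identity}
c_k\big(L(z_k)+\beta^\top z_k\big)=c_kh(\alpha_{k+1})+(\beta-\alpha_{k+1})^\top B_k\alpha_k+\tfrac18t_k(\beta)-\tfrac18\delta^2.
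\end{equation}
Applying \eqref{eq:basic} to $C=c_kK_*$, and using $\sqrt\mu\,\delta\le\Lambda\mu/2+\delta^2/(2\Lambda)$, we get
\[
\tfrac12\|\alpha_{k+1}\|_C^2\le\tfrac12\|\alpha_k\|_C^2+\sqrt\mu\,\delta+\tfrac\mu2\delta^2
\le\tfrac12\ip{M_k,C}+\frac{\delta^2}\Lambda\le\frac{a_k}2+\frac{\delta^2}{16}.
\]
By \eqref{eq:h}, it follows for $0<\omega\le1$ that
\[
c_k\big(h(\alpha_{k+1})-J^*\big)\le\frac{1-\omega}{2\omega}c_kR+\frac{\omega a_k}2+\frac{\delta^2}{16}.
\]
Applying \eqref{eq:basic} to $B_k$ gives $(\alpha_k-\alpha_{k+1})^\top B_k\alpha_k\le\sqrt{\lambda_k}\,\delta\le4\lambda_k+\delta^2/16$. Also,
\[
\tfrac12\|\beta\|_{\bar B_k}^2=\tfrac12(a_k-\Lambda\bar\lambda_k)+(\beta-\alpha_k)^\top\bar B_k\alpha_k+\tfrac12\|\beta-\alpha_k\|_{\bar B_k}^2.
\]
When these three relations are combined with \eqref{eq:identity}, the terms in $\delta^2$ cancel:
\begin{align}
g_k(\beta)\le{}&\frac{1-\omega}2\Big(\frac{c_kR}\omega-a_k\Big)+4\lambda_k+\frac\Lambda2\bar\lambda_k\notag\\
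&+(\beta-\alpha_k)^\top(B_k-\bar B_k)\alpha_k+\tfrac18t_k(\beta)-\tfrac12\|\beta-\alpha_k\|_{\bar B_k}^2.\label{eq:one}
\end{align}

\medskip\noindent\emph{Step 2: summation.}
Let $x=(\beta,1)\in\R^{n+1}$, so that $E_kx=\beta-\alpha_k$. Since $\alpha_1=\alpha_0$,
\[
\sum_{k=1}^Tt_k(\beta)\le\sum_{k=0}^T\|\beta-\alpha_k\|_{B_k}^2\le\|x\|_{H_T}^2,\qquad
\sum_{k=0}^T\|\beta-\alpha_k\|_{\bar B_k}^2=\|x\|_{\bar H_T}^2-1.
\]
Put $v=\sum_{k=1}^TE_k^\top(B_k-\bar B_k)\alpha_k$. Summing \eqref{eq:zero} and \eqref{eq:one} gives
\begin{align}
\sum_{k=0}^Tg_k(\beta)\le{}&1+\frac{1-\omega}2\Big(\frac{\tau R}\omega-\frac T\Gamma\Big)+\sum_{k=1}^T\Big(4\lambda_k+\frac\Lambda2\bar\lambda_k\Big)\notag\\
&+x^\top v+\tfrac18\|x\|_{H_T}^2-\tfrac12\|x\|_{\bar H_T}^2.\label{eq:sum}
\end{align}

\medskip\noindent\emph{Step 3: concentration.}
Let $V=H_T+\bar H_T$ and $\ell=\log(3/\eta)$. We claim that each of the following fails with probability at most $\eta/3$:
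\begin{equation}\label{eq:events}
H_T\preceq3\bar H_T,\qquad
\frac\Lambda2\sum_k\bar\lambda_k\le\Lambda\sum_k\lambda_k+\ell,\qquad
\|v\|_{V^{-1}}^2\le\log\frac{\det V}{\det(2H_0)}+2\ell.
\end{equation}
For the first, use \eqref{eq:basic}, Lemma~\ref{lem:matrix} and the choice of $\Lambda$.

For the second, $\Lambda\lambda_k\in[0,1]$ and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $\E_{k-1}\exp(\Lambda\bar\lambda_k/2-\Lambda\lambda_k)\le1$, and Markov's inequality applies to the product.

For the third we use the method of mixtures \citep[cf.][]{aps}. Fix any $x\in\R^{n+1}$ and let $\xi=x^\top E_k^\top B_k\alpha_k$. By \eqref{eq:basic}, $\xi^2\le\|x\|_{X_k}^2$. The inequality $e^{\xi-\xi^2/2}\le1+\xi+\xi^2/2$ holds for all real $\xi$, so
\[
\E_{k-1}\exp\big(\xi-\E_{k-1}\xi-\tfrac12\|x\|^2_{X_k+\bar X_k}\big)\le1.
\]
Thus $\E\exp(x^\top v-\frac12\|x\|^2_{V-2H_0})\le1$. Integrating $x$ against the centered Gaussian law with covariance $(2H_0)^{-1}$ yields
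\[
\E\Big[\sqrt{\det(2H_0)/\det V}\,\exp\big(\tfrac12\|v\|_{V^{-1}}^2\big)\Big]\le1.
\]
Markov's inequality completes the proof of the claim.

From now on assume \eqref{eq:events}. Then $V\preceq4\bar H_T$, so for every $x$,
\[
x^\top v\le\tfrac1{32}\|x\|_V^2+8\|v\|_{V^{-1}}^2\le\tfrac18\|x\|_{\bar H_T}^2+8\|v\|_{V^{-1}}^2.
\]
The second line of \eqref{eq:sum} is therefore at most $8\|v\|_{V^{-1}}^2$, \emph{simultaneously for all $\beta$}. Put $\Xi=\log(\det(3\bar H_T)/\det H_0)$. Then $\|v\|_{V^{-1}}^2\le\Xi+2\ell$. Moreover,
\[
\lambda_k\le2\log(1+\lambda_k)\le2\log(\det H_k/\det H_{k-1}),
\]
so $\sum_k\lambda_k\le2\Xi$. Since $\Lambda\ge\max\{16,3\ell\}$, we have $1+(2\Lambda+16)\Xi+17\ell\le3\Lambda\Xi+6\Lambda$. Hence \eqref{eq:jensen} and \eqref{eq:sum} give
\begin{equation}\label{eq:master}
\tau\gamma\le\frac{1-\omega}2\Big(\frac{\tau R}\omega-\frac T\Gamma\Big)+3\Lambda\Xi+6\Lambda\qquad(0<\omega\le1).
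\end{equation}

\medskip\noindent\emph{Step 4: the determinant.}
Let $R_0=\|\alpha_0\|_{K_0}^2$. As $h$ is concave, $(z_0-z^*)^\top(\alpha_0-\alpha^*)\le0$. Together with $\|\alpha^*\|^2_{K_0}\le R$ and \eqref{eq:start}, this gives
\[
R_0+R\le\alpha_0^\top(K_0+K_*)\alpha^*\le(1+\sqrt\chi)\sqrt{R_0R}.
\]
So $0<R_0\le4\chi R$. The upper left block of $\bar H_T$ is
\[
\tau K_{\bar\theta}\preceq\tau\chi K_0=\tau\chi^2R_0S_0\preceq4\chi^3\tau R\,S_0.
\]
Its last diagonal entry is $1+\sum_{k=0}^T\|\alpha_k\|_{\bar B_k}^2\le T+2$. Taking Schur complements, we find $\det H_0=\det S_0$ and $\det\bar H_T\le(T+2)(4\chi^3\tau R)^n\det S_0$. With $y=\max\{\tau R,T\}$, this implies $\Xi\le(n+1)\log(12\chi^3y)$. The right side is at least $2\log24>6$, because $T\ge2$. Therefore
\[
3\Lambda\Xi+6\Lambda\le4\Lambda(n+1)\log(12\chi^3y)\le Qy/T,
\]
where we used $\log(ab)\le b\log a$ for $a\ge e$ and $b\ge1$.

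\medskip\noindent\emph{Step 5: the sum of the step sizes.}
Taking $\omega=1$ in \eqref{eq:master} gives $\gamma\le Qy/(\tau T)$. If $\tau R\ge T$, this reads $\gamma\le QR/T$. Otherwise $y=T$ and $\gamma\le Q/\tau$. In that case take $\omega=1/2$ and use $\gamma\ge0$ to obtain
\[
\tau R\ge\frac T{2\Gamma}-2Q\ge\frac T{4\Gamma}.
\]
In both cases $\gamma\le4\Gamma QR/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use Assouad's method. All constants depend only on $p$. Let $L(z)=-\sum_tz_t$, and let $m\ge4$ be an integer. Let $\sigma$ range over the vectors in $\{\pm1\}^n$ with $\sigma_{2j}=-\sigma_{2j-1}$ for $j\le n/2$. For each $t$, the family $(A_i)$ contains $m+\sigma_t$ copies of $2e_te_t^\top$, $2m-2\sigma_t$ copies of $e_te_t^\top$, and $m+\sigma_t$ zero matrices. Then $d=4mn$ and $\sum_iA_i=4m\,\Id$ for every $\sigma$, while
\[
N(M)^s=\sum_tv_tM_{tt}^s,\qquad v_t=v(1+\xi\sigma_t),\qquad v=(2^s+2)m,\qquad\xi=\frac{2^s-2}v\le\frac1m.
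\]
Take $u(M)=\frac32(v\sum_tM_{tt}^s)^{1/s}$, which does not depend on $\sigma$. Then $N(M)/u(M)\in[1/2,5/6]$. So \eqref{eq:sampler} defines a $2$-sampler, and $\mathbb P(I=\bot)\ge1/6$.

Fix a query $M$ and let $\pi_j=(M_{2j-1,2j-1}^s+M_{2j,2j}^s)/\sum_tM_{tt}^s$. For $b\in\{1,2\}$, the probability of observing $be_te_t^\top$ is its multiplicity times $(bM_{tt})^s/(N(M)^{s-1}u(M))$. Flipping the $j$th pair of signs multiplies $N(M)$ by $1+O(\pi_j/m)$. The four outcomes belonging to that pair have total probability $O(\pi_j)$, and their probabilities are multiplied by $1+O(1/m)$. All other probabilities, including that of $\bot$, are multiplied by $1+O(\pi_j/m)$. So the chi-squared divergence between the two laws, and hence their relative entropy, is $O(\pi_j/m^2)$.

Let $\mathbb P_\sigma$ be the law of the whole interaction, and let $\sigma^j$ be $\sigma$ with pair $j$ flipped. Since $\sum_j\pi_j=1$, the chain rule gives $\sum_j\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^j})=O(T/m^2)$. Take $m=\lceil c'\sqrt{T/n}\,\rceil$ with $c'$ large. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ is at most $1/2$ on average over $j$. For uniformly random $\sigma$, any estimate of the signs is therefore wrong on an expected fraction at least $1/4$ of the pairs. So for some $\sigma$ it is wrong on a fraction at least $1/8$ with probability at least $1/7$.

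The norm dual to $\beta\mapsto(\sum_tv_t|\beta_t|^{2s})^{1/(2s)}$ is $\|z\|=\|(v_t^{-1/(2s)}z_t)_t\|_p$. By the minimax theorem,
\[
\min_\theta P(z,\theta)=-\sum_tz_t+\tfrac12\|z\|^2.
\]
Here $\alpha^*=(1,\dots,1)$, $R=(nv)^{1/s}$ and $z_t^*=(1+\xi\sigma_t)R/n$. Estimate $\sigma_{2j-1}$ by the sign of $z_{2j-1}-R/n$, breaking ties arbitrarily. Each error gives a coordinate with $|z_t-z_t^*|\ge\xi R/n$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \citep{bcl}. Thus $n/16$ errors imply
\[
\min_\theta P(z,\theta)-J^*\ge\frac{p-1}2\Big(\frac n{16}\Big)^{2/p}\Big(\frac{\xi R}n\Big)^2(2v)^{-1/s}.
\]
Since $2/p-2=-1/s$, the right side is a positive constant times $\xi^2R$, and $\xi^2$ is of order $n/T$. \qed

\subsection{Proof of Lemma~\ref{lem:sparsify}}
\label{app:sparsify}

Discard zero matrices, and return the empty list if none remain. Work on the range of $\sum_iC_i$. Apply Lemma~\ref{lem:start} to the family $(C_i)$ to get $C_\theta=\sum_i\theta_iC_i$. Each of its $O(n\log(2m))$ steps costs $O(mn^2+n^3)$. Change coordinates so that $C_\theta=\Id$. Then $Z=\sum_i(\tr C_i)^s\le(2n)^s$. By homogeneity it suffices to consider $M\succeq0$ with $\tr M=1$. For such $M$, H\"older's inequality gives
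\[
Z\ge f(M):=\sum_i\ip{M,C_i}^s\ge\ip{M,C_\theta}^s=1.
\]
Draw $i_1,\dots,i_{m'}$ independently with probabilities $(\tr C_i)^s/Z$, and put
\[
\hat f(M)=\frac1{m'}\sum_lZ\,\ip{M,C_{i_l}/\tr C_{i_l}}^s.
\]
Each term of this average has mean $f(M)$, lies in $[0,Z]$, and is $sZ$-Lipschitz in the Frobenius norm.

Let $\xi=1/(3D)$. The matrices $M$ under consideration lie in the Frobenius unit ball, so they have a net of radius $\xi/(5sZ)$ with at most $(15sZ/\xi)^{n^2}$ points. At each net point, the Chernoff bound gives $|\hat f-f|\le\xi f/2$ except with probability $2\exp(-m'\xi^2/(12Z))$. With
\[
m'=\Big\lceil\frac{12(2n)^s}{\xi^2}\Big(n^2\log\frac{15s(2n)^s}\xi+\log\frac{6D}\eta\Big)\Big\rceil,
\]
this holds on the whole net with probability at least $1-\eta/(3D)$. Then, for every $M$,
\[
|\hat f(M)-f(M)|\le\frac\xi2\Big(f(M)+\frac\xi5\Big)+\frac{2\xi}5\le\xi f(M).
\]
Since $(1+\xi)/(1-\xi)\le1+1/D$, the function $\hat f/(1-\xi)$ satisfies the required inequalities. It has the form $\sum_l\ip{M,C_l'}^s$ with $C_l'$ a positive multiple of $C_{i_l}$, and the same multiples work in the original coordinates. \qed

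\end{document}
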